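# Global Convergence of Bilevel Data Selection for Transformers: Conflicting Data and Arbitrary Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data selection (BDS) reweights a fine-tuning corpus so that the trained model agrees with a trusted validation set. The existing global guarantee for a one-layer softmax Transformer has an accuracy floor, and its rank assumption excludes any conflict between the two datasets. We remove both restrictions. Once the penalty objective falls below an explicit constant, gradient descent drives it to zero, with no assumption on the data or the dimension. The rate is $O(1/k)$ with constant step sizes, which is optimal, and linear with normalized step sizes. Under a margin condition that allows conflicts, the threshold is reached from every initial output matrix and selector, provided the attention and selector steps are small enough. When conflicts are contradictory responses and the selector starts uniform, this takes polynomial time and identifies exactly the useful samples. A counterexample shows that the restriction on the attention step cannot be dropped.

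## 1 Introduction

A student with a reliable textbook and a pile of unreliable notes has two jobs: learning the material, and setting aside the notes that contradict the book. The jobs interfere, because a wrong note that has been memorized starts to look right.

Supervised fine-tuning (SFT) of language models has the same difficulty. BDS addresses it by learning sample weights together with the model, usually by gradient descent on a penalty objective [2, 3]. This objective is nonconvex both through the attention layer and through the product of weights and losses.

Xiao, Xuan, Liu, Kompella and Chen [1, Theorem 2] state a finite-time global guarantee for this method on a one-layer softmax Transformer. It has three limitations.

- It applies only to accuracies above a floor $\epsilon_0>0$.
- It requires the features of all training and validation tokens to be linearly independent. One model then fits both datasets, so no sample needs to be discarded.
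- Its complete version imposes a burn-in inequality that no parameter satisfies; see Appendix C.3.

We prove convergence to every accuracy for the same model and objective, including the case where samples must be discarded. The main tool is a scaling inequality for the output matrix and the selector *jointly*. Enlarging the output matrix increases the loss of a contradicted sample, but enlarging the selector suppresses that sample's weight enough to compensate.

### 1.1 Related Work

**Bilevel data selection.** Penalty methods [3] underlie several selection algorithms for language models [2, 5, 6]. Xiao and Chen [4] prove global convergence for linear and bilinear least-squares models. Learned weights can concentrate on very few samples [7], which has motivated entropy regularization [8]. The closest work is [1]. We know of no other global guarantee for BDS with trained attention.

**Training attention.** Convergence results for attention models [9, 10, 11] keep the sample weights fixed. With fixed positive weights, contradictory samples keep the loss bounded away from zero.

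**Margins and time scales.** Our threshold argument adapts the normalized margin of Lyu and Li [12]. Its extension to nearly homogeneous networks [13] does not cover softmax attention. Loss-normalized steps appear in [12, 14]. Our data assumptions draw on the separable subset of Ji and Telgarsky [15] and the next-token separability of Thrampoulidis [16]. Fast output layers are used in [17], and our selector analysis is related to that of softmax policy gradient [18].

### 1.2 Our contributions

**C1)** We give an explicit threshold below which the algorithm analyzed in [1] converges to the global optimum on arbitrary data (Theorem 1).

**C2)** We prove global convergence with conflicting data and any fixed penalty, under an assumption weaker than the rank condition of [1] (Theorem 2). For contradictory responses, we obtain polynomial complexity and recover the useful set (Theorem 3).

**C3)** We show that the $1/k$ rate is optimal, and that a small common step size can fail under the rank condition of [1] (Propositions 1 and 2).

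## 2 Preliminaries

**Notations.** The softmax map is $\sigma$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The entropy of a probability vector $\pi$ is $H(\pi)$.

**SFT and the one-layer Transformer.** There are $N$ training samples and $N'$ validation samples. Each consists of a question of fixed length and a response of $D$ tokens from a vocabulary of size $V\ge2$. A *position* $s$ is a sample together with an index in its response. It has a target $y_s$ and a prefix, embedded as a matrix $X_s$ with $a$ rows and last column $\bar x_s$.

The parameter $\theta=(W,K)$ consists of the value-output matrix $W\in\mathbb R^{V\times a}$ and the key-query matrix $K\in\mathbb R^{a\times a}$. Define
$$
h_s(K)=X_s\,\sigma(X_s^\top K\bar x_s),\qquad u_s=Wh_s(K),\qquad \pi_s=\sigma(u_s),\qquad g_s=-\log\pi_{s,y_s}.
$$
The loss $\ell_i(\theta)$ is the average of $g_s$ over training sample $i$, and $\mathcal L_{\rm val}(\theta)$ is its average over all validation positions. Let $b\ge1$ bound the norms of the token embeddings, and put $B=2b^5$.

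**Bilevel data selection.** For a selector $\omega\in\mathbb R^N$, write $p=\sigma(\omega)$ and $\bar\ell=\sum_ip_i\ell_i$. BDS minimizes $\mathcal L_{\rm val}(\theta)$ subject to $\theta$ minimizing $\bar\ell/N$. For a penalty $\gamma>0$ and $c=\gamma/N$, the objective $\mathcal L_\gamma$ of [1] is
$$
F(\omega,\theta)=\mathcal L_{\rm val}(\theta)+c\bar\ell=\sum_sw_sg_s .
$$
Here $w_s=1/(N'D)$ at validation positions and $w_s=cp_i/D$ at positions of sample $i$. Thus $\sum_sw_s=1+c$.

All losses are nonnegative. Hence $F\le\epsilon$ certifies an approximate global solution of BDS, with validation suboptimality at most $\epsilon$ and lower-level suboptimality at most $\epsilon/\gamma$. Sample $i$ is *useful* if $\Delta_i:=\inf_\theta(\mathcal L_{\rm val}+\ell_i)$ is zero, and *useless* otherwise.

**Algorithm.** For a ratio $\kappa\in(0,1]$, consider
$$
W^{k+1}=W^k-\eta_k\nabla_WF_k,\qquad \omega^{k+1}=\omega^k-\kappa\eta_k\nabla_\omega F_k,\qquad K^{k+1}=K^k-\beta_k\nabla_KF_k, \tag{1}
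$$
where the subscript $k$ on $F$ denotes evaluation at $(\omega^k,\theta^k)$. The case $\kappa=1$, $\beta_k=\eta_k$ is the iteration analyzed in [1]. Without loss of generality $\sum_i\omega_i^0=0$, and (1) preserves this sum.

Steps $\eta_k>0$ and $\beta_k\ge0$ are *admissible* if
$$
\eta_k\le\frac1{20B^2F_k},\qquad \beta_k\le\frac1{20B^2F_k(1+\|W^k\|)^2}. \tag{2}
$$
They are *normalized* if both bounds are equalities.

## 3 Offline BDS with conflicting data

We first identify a region from which (1) converges, and then show that the iterates reach it. Define
$$
\delta=\frac1{e^2D}\min\Big\{\frac1{N'},\frac{\gamma}{N^2}\Big\}.
$$

**Theorem 1 (Convergence below a threshold).** *Let the data, $\gamma>0$ and $\kappa\in(0,1]$ be arbitrary. Suppose $F_{k_0}\le\delta$, and put $R=(\|W^{k_0}\|^2+\|\omega^{k_0}\|^2/\kappa)^{1/2}$. The following hold from iteration $k_0$ on.*

*(a) Admissible steps give $F_k\le\big(1/\delta+R^{-2}\sum_{j=k_0}^{k-1}\eta_j\big)^{-1}$.*

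*(b) Normalized steps give $F_k\le\delta\exp\big(-(k-k_0)/(20B^2R^2)\big)$.*

*(c) Steps that always satisfy $\eta_k\le1/(20B^2\delta)$ and $\beta_k\le1/(30B^2\delta(1+R)^2)$ are admissible.*

The proof is in Appendix B.1. By (a) and (c), one constant step size for all three blocks reaches every accuracy. The proof needs no bound on how far the attention moves. The hypothesis can be checked during training, and every run with $F_k\to0$ eventually satisfies it.

To reach the threshold, we need a condition on the initial features. For $v\ne y_s$, let
$$
\psi_{s,v}=(e_{y_s}-e_v)\,h_s(K^0)^\top .
$$

**Assumption 1 (One learnable sample).** There are matrices $U_{\rm val},U$ and a training sample $i_*$ such that:

1. $\langle U_{\rm val},\psi_{s,v}\rangle\ge1$ at every validation position;
2. $\langle U,\psi_{s,v}\rangle\ge0$ at every position, and $\langle U,\psi_{s,v}\rangle\ge1$ at the positions of $i_*$.

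In words, the validation set is separable, and some direction improves one training sample without harming any other sample. The rank condition of [1] implies Assumption 1, since it gives a matrix with all margins at least one. Assumption 1 imposes no lower bound on the dimension in terms of $N$, and it does not require the training set to be separable.

**Theorem 2 (Global convergence).** *Suppose Assumption 1 holds. Fix any $W^0$, $\omega^0$ and $\gamma>0$, and use the constant steps*
$$
\eta_k=\eta\le\frac1{20B^2\max\{1,F_0\}},\qquad \beta_k=\kappa^3\eta. \tag{3}
$$
*There is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0]$, some iterate $k_0$ has $F_{k_0}\le\delta$ and, with $R$ as in Theorem 1,*
$$
F_k\le\frac{R^2}{\eta(k-k_0)}\qquad\text{for all }k>k_0 .
$$
*Switching to normalized steps at $k_0$ gives the linear rate of Theorem 1(b). In either case, each useless sample has $p_i^k\le2F_k/(c\Delta_i)$ once $F_k\le\Delta_i/2$.*

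The proof is in Appendix B.3. Neither the penalty nor the step sizes depend on a target accuracy. By Theorem 1(c), one may also switch at $k_0$ to a common constant step size.

The burn-in is polynomial when the conflicts are contradictory responses. Call a prefix *contested* if the two datasets continue it with different tokens. Let $\mathcal U$ be the set of training samples with no contested prefix.

**Assumption 2 (Contradictory responses).** Neither dataset by itself continues a prefix in two ways, and $\mathcal U\neq\emptyset$. For some $\mu>0$:

1. a matrix $U$ with $\|U\|\le1/\mu$ has $\langle U,\psi_{s,v}\rangle\ge0$ for all pairs, and $\langle U,\psi_{s,v}\rangle\ge1$ whenever $v$ follows the prefix of $s$ in neither dataset;
2. the initial features of the distinct contested prefixes, if there are any, form a matrix of full column rank with least singular value at least $\mu$.

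Part 1 is the separability condition of [16]. Part 2 concerns at most $N'$ vectors, because a validation sample has at most one contested prefix. In comparison, [1] requires independence of $(N+N')D$ vectors.

**Theorem 3 (Polynomial time and recovery of the useful set).** *Suppose Assumption 2 holds and $\omega^0=0$. Fix any $W^0$, $\gamma>0$ and $\epsilon\in(0,\delta]$, and let*
$$
\Gamma=\max\{N,N',D,V,B,\gamma,1/\gamma,1/\mu,\|W^0\|,1/\epsilon\}.
$$
*There is an absolute constant $C$ such that, for $\kappa\le\Gamma^{-C}$, the steps (3) produce an iterate $k_0\le\Gamma^C/(\kappa\eta)$ with*
$$
F_{k_0}\le\epsilon,\qquad \|p^{k_0}-\mathrm{Unif}(\mathcal U)\|_1\le\epsilon .
$$
*Moreover, $\mathcal U$ is exactly the set of useful samples.*

*In particular, take $\epsilon=\delta$, $\kappa=\Gamma^{-C}$ and the largest $\eta$ in (3), and switch to normalized steps when $F_k\le\delta$. Then every accuracy $\epsilon'\le\delta$ is reached within $\Gamma^{O(1)}\log(1/\epsilon')$ iterations.*

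The proof is in Appendix B.4. Proposition 1 of [1] shows that an exact optimum is supported on useful samples, but such an optimum may use only one of them. Theorem 3 finds an iterate that gives all of them nearly equal weight.

## 4 Sharpness of the guarantees

The constant-step rate cannot be improved to $o(1/k)$ on any instance.

**Proposition 1 (Lower bound).** *Every run of (1) with $\eta_k\le\eta$ satisfies $\limsup_kkF_k\ge1/(2B^2\eta)$.*

The attention step must also be small relative to the output step, by a factor that depends on the initialization.

**Proposition 2 (A fixed step ratio can fail).** *There are a dataset with $a=V\ge(N+N')D$ and a constant $\eta_0>0$ with the following property. For each $\nu\in(0,1]$, there is a nonempty open set of initializations at which all features are linearly independent, yet*
$$
\mathcal L_{\rm val}(\theta^k)\ge\log2\qquad\text{for all }k .
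$$
*This holds for every $\gamma$ and all steps with $\beta_k\ge\nu\eta_k$ and $\eta_k,\beta_k\le\eta_0$.*

Both proofs are in Appendix C. The case $\nu=1$ shows that the rank condition and a small common step size cannot by themselves remove the floor in [1]. The example also shows that the threshold $\delta$ cannot be replaced by $11\delta$.

## 5 Conclusions and limitations

Penalty-based gradient descent solves BDS for a one-layer softmax Transformer to arbitrary accuracy, and it removes the samples that conflict with the validation set.

**Limitations.** The results concern simultaneous full-gradient updates and zero optimal validation loss. Attention moves little during the burn-in of Theorems 2 and 3, so separability is required of the initial features. Theorem 2 gives no polynomial bound on its burn-in, and the exponent in Theorem 3 is not optimized. Nearly uniform weights are guaranteed at the iterate $k_0$, not in the limit.

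## References

[1] Q. Xiao, Y. Xuan, G. Liu, R. R. Kompella, T. Chen. Bilevel data curation for LLM fine-tuning: Offline selection and online self-refining generation. arXiv:2511.21056.

[2] H. Shen, P.-Y. Chen, P. Das, T. Chen. SEAL: Safety-enhanced aligned LLM fine-tuning via bilevel data selection. ICLR, 2025.

[3] H. Shen, Q. Xiao, T. Chen. On penalty-based bilevel gradient descent method. Mathematical Programming, 2025.

[4] Q. Xiao, T. Chen. Unlocking global optimality in bilevel optimization: A pilot study. ICLR, 2025.

[5] R. Pan et al. ScaleBiO: Scalable bilevel optimization for LLM data reweighting. arXiv:2406.19976.

[6] J. Wang et al. BLADE: Scalable bi-level adaptive data selection for LLM training. arXiv:2606.18650.

[7] A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.

[8] R. Shi et al. Safety-preserving medical LLM fine-tuning via bilevel data selection. arXiv:2611.20643.

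[9] B. Song, B. Han, S. Zhang, J. Ding, M. Hong. Unraveling the gradient descent dynamics of Transformers. NeurIPS, 2024.

[10] R. Huang, Y. Liang, J. Yang. Non-asymptotic convergence of training Transformers for next-token prediction. arXiv:2409.17335.

[11] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.

[12] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[13] Y. Cai et al. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.

[14] M. S. Nacson et al. Convergence of gradient descent on separable data. AISTATS, 2019.

[15] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.

[16] C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. NeurIPS, 2024.

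[17] P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. NeurIPS, 2023.

[18] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.

# Supplementary Material

## A Regularity and scaling of the penalty objective

Write $z=(W,\omega/\sqrt\kappa)$, so that the first two updates in (1) become $z^{k+1}=z^k-\eta_k\nabla_zF_k$. Put
$$
\rho_s=1-\pi_{s,y_s}\le g_s,\qquad \lambda(z,K)=\log\frac{e\delta}{F(z,K)}.
$$

Let $h_s',h_s''$ be the derivatives of $h_s$ in a direction $\Delta K$. Then
$$
\|h_s\|\le B,\qquad\|h_s'\|\le B\|\Delta K\|,\qquad\|h_s''\|\le B\|\Delta K\|^2. \tag{4}
$$
Indeed, draw a column $x$ of $X_s$ from the attention distribution and put $\xi=x^\top\Delta K\bar x_s$. We have $|\xi|\le b^2\|\Delta K\|$, $h_s'=\mathbb E[x(\xi-\mathbb E\xi)]$ and $h_s''=\mathbb E[(x-h_s)(\xi-\mathbb E\xi)^2]$. Theorems 1–3 use no other property of the attention layer.

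Logit differences are at most $\sqrt2B\|W\|$, and $\log(1+t)\ge t\log2$ on $[0,1]$. Since $e\delta<\log2$, it follows that
$$
F\ge\mathcal L_{\rm val}\ge(\log2)\,e^{-\sqrt2B\|W\|},\qquad \lambda\le\sqrt2B\|z\|. \tag{5}
$$

**Lemma 1 (Descent).** *If $\eta,\beta$ are admissible at $(z,K)$ and $\Pi$ is an orthogonal projection, then*
$$
F(z-\eta\Pi\nabla_zF,\;K-\beta\nabla_KF)\le F-\tfrac\eta2\|\Pi\nabla_zF\|^2-\tfrac\beta2\|\nabla_KF\|^2 .
$$

*Proof.* Let $r=1+\|W\|$. Consider a displacement of size $d:=(\|\Delta z\|^2+r^2\|\Delta K\|^2)^{1/2}\le1/(8B)$. Put $x=B\|\Delta W\|+Br\|\Delta K\|$ and $y=\|\Delta\omega\|$, so that $x+y\le\sqrt3Bd$. Along the segment, (4) gives $\|u_s'\|\le x$ and $\|u_s''\|\le x^2$.

In a logit direction $q$, the first derivative of $g_s$ is $\sum_v\pi_{s,v}(q_v-q_{y_s})$, of absolute value at most $\sqrt2\rho_s\|q\|$. The second derivative is $\operatorname{Var}_{\pi_s}(q)\le2\rho_s\|q\|^2$. Hence $|g_s'|\le\sqrt2xg_s$ and $g_s''\le4x^2g_s$.

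Also $|(\log w_s)'|\le\sqrt2y$ and $(\log w_s)''\le0$, so $w_s''\le2y^2w_s$. Summing over positions gives
$$
|F'|\le\sqrt2(x+y)F\le\sqrt6BdF,\qquad F''\le4(x+y)^2F\le12B^2d^2F .
$$
The first bound yields $\|\nabla_zF\|^2+r^{-2}\|\nabla_KF\|^2\le6B^2F^2$. It also shows that $F$ grows by a factor at most $e^{\sqrt6/8}$ along the segment. The Taylor remainder is therefore at most $10B^2d^2F$.

For the displacement in the lemma, (2) gives $d^2\le6/(400B^2)<1/(64B^2)$. It also gives $d^2\le Q/(20B^2F)$, where $Q=\eta\|\Pi\nabla_zF\|^2+\beta\|\nabla_KF\|^2$. The linear term is $-Q$ and the remainder is at most $Q/2$. ∎

**Lemma 2 (Joint scaling).** *At every point, $-\langle\nabla_zF,z\rangle\ge F\lambda$. Consequently, $\lambda(tz,K)\ge t\lambda(z,K)$ for all $t\ge1$.*

*Proof.* At one position, $-\langle\nabla_ug,u\rangle=H(\pi)-g$. We claim that $H(\pi)\ge g\log(1/g)$, which is clear for $g\ge1$. For $g<1$, we have $g-g^2/2\le\rho\le g$ and $g\log(1/g)\le1/e$. Thus
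$$
H(\pi)\ge ge^{-g}+\rho\log\frac1\rho\ge\frac ge+g\log\frac1g-\frac g{2e},
$$
which proves the claim. Therefore
$$
-\langle\nabla_WF,W\rangle\ge\sum_sw_sg_s\log\frac1{eg_s}.
$$

The derivatives $\partial_{\omega_i}F=cp_i(\ell_i-\bar\ell)$ sum to zero, so we may replace $\omega_i$ by $\log p_i$ in the inner product. This gives
$$
-\langle\nabla_\omega F,\omega\rangle=c\sum_ip_i\ell_i\log\frac1{p_i}-c\bar\ell H(p)\ge c\sum_ip_i\ell_i\log\frac1{Np_i}.
$$

Add the two inequalities. At a validation position, $w_sg_s$ is multiplied by $\log(1/(eg_s))$, and $g_s\le N'DF$. At a position of sample $i$, it is multiplied by $\log(1/(eNp_ig_s))$, and $p_ig_s\le DF/c$. Both logarithms are at least $\lambda$, which proves the first assertion.

Applied at $tz$, the first assertion says $t\frac d{dt}\lambda(tz,K)\ge\lambda(tz,K)$. So $\lambda(tz,K)/t$ is nondecreasing. ∎

## B Proofs of the main theorems

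### B.1 Proof of Theorem 1

We show that admissible steps preserve the inequality
$$
\lambda_k\ge\max\{1,\|z^k\|/R\}, \tag{6}
$$
which holds at $k_0$. Assume (6) and drop the index $k$. By (5), both $R$ and $\|z\|$ are at least $1/(\sqrt2B)$. Hence $\eta F\le R\|z\|$.

Let $\Pi$ project onto the orthogonal complement of $z$. Split the step into radial and tangential parts:
$$
z^+=(1+\tau)z+z_\perp,\qquad \tau=\frac{-\eta\langle\nabla_zF,z\rangle}{\|z\|^2}\ge\frac{\eta F\lambda}{\|z\|^2},\qquad z_\perp=-\eta\Pi\nabla_zF .
$$
Lemma 1 with step $\eta/(1+\tau)$, together with $-\log(1-t)\ge t$, gives
$$
\lambda\Big(z+\frac{z_\perp}{1+\tau},K^+\Big)\ge\lambda+\frac{\|z_\perp\|^2}{2(1+\tau)\eta F}.
$$
Now scale by $1+\tau$ and apply Lemma 2:
$$
\lambda^+\ge(1+\tau)\lambda+\frac{\|z_\perp\|^2}{2\eta F}\ge\frac1R\Big((1+\tau)\|z\|+\frac{\|z_\perp\|^2}{2\|z\|}\Big)\ge\frac{\|z^+\|}R .
$$
Moreover, $\lambda^+-\lambda\ge\tau\lambda\ge\eta F/R^2$. So (6) persists, and
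$$
F_{k+1}\le F_k\exp(-\eta_kF_k/R^2).
$$
This proves (b). It also gives $1/F_{k+1}\ge1/F_k+\eta_k/R^2$, which proves (a).

Finally, (6) implies
$$
(1+\|W^k\|)^2F_k\le(1+R)^2\delta\,\lambda_k^2e^{1-\lambda_k}\le\tfrac32(1+R)^2\delta .
$$
Thus the steps in (c) are admissible whenever (6) holds, and (c) follows by induction. ∎

### B.2 Trajectory control during the burn-in

Hoffman's bound [19] states the following. For any finite family of vectors $\psi_j$ there is a constant $C_H$ such that every feasible system $\langle E,\psi_j\rangle\ge b_j$ has a solution of norm at most $C_H\max_j\max\{b_j,0\}$.

**Lemma 3 (A direction that repairs large losses).** *There is $C_0\ge1$, depending only on the family $\{\psi_{s,v}\}$, with the following property. For every $W$ and $M\ge1$, some $E$ with $\|E\|\le C_0$ satisfies*
$$
\langle E,\psi_{s,v}\rangle\ge0\ \text{ if }\langle W,\psi_{s,v}\rangle\le M,\qquad \langle E,\psi_{s,v}\rangle\ge1\ \text{ if }\langle W,\psi_{s,v}\rangle\le-C_0M .
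$$

*Proof.* The system $\langle W',\psi_{s,v}\rangle\ge\min\{\langle W,\psi_{s,v}\rangle,M\}$ is solved by $W$. It therefore has a solution with $\|W'\|\le C_HM$. Then $E=W'-W$ satisfies both displayed conditions with $1+\sqrt2BC_H$ in place of $C_0$.

These conditions form a linear system determined by two sets of pairs $(s,v)$, so only finitely many systems occur. Fix a solution of each, and choose $C_0\ge1+\sqrt2BC_H$ to bound their norms. ∎

Now use the steps (3) and put $\alpha=\kappa\eta$. Fix $A\ge\max\{1,\|\omega^0\|_\infty\}$ and $T\ge1$, both independent of $\kappa$. Let $n$ be the first index with $\|\omega^n\|_\infty>A$ or $(n+1)\alpha>T$. In particular, $n\alpha\le T$.

Call $k<n$ *regular* if $\|\nabla_WF_k\|\le\kappa^{1/4}$. Define
$$
\zeta_i^k=e^{-\omega_i^k},\qquad t_k=\frac{\alpha c}{\sum_ie^{\omega_i^k}}\,\mathbf 1\{k\text{ regular}\},\qquad S=\sum_{k<n}t_k .
$$

To track errors, let $\Gamma_*$ be the maximum of $N,N',D,V,B,\gamma,1/\gamma,\|W^0\|,e^A,T$ and of the following further quantities: $\|U\|,\|U_{\rm val}\|,C_0$ in Appendix B.3, and $1/\mu,1/\epsilon$ in Appendix B.4. Both $1/\delta$ and $F_0\le(1+c)(\log V+\sqrt2B\|W^0\|)$ are at most $\Gamma_*^{O(1)}$.

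For the rest of Appendix B, $o(1)$ denotes a quantity of norm at most $\kappa^{1/4}\Gamma_*^{O(1)}$, uniformly in the iteration and with an absolute exponent. We assume $\kappa\le\Gamma_*^{-C_*}$ for a large enough absolute constant $C_*$.

**Lemma 4 (Slow attention and selector).**

*(i) For $k\le n$, the steps are admissible, $F_k\le F_0$, and $\|W^k\|\le\|W^0\|+\sqrt{2F_0T/\kappa}$. Also, $u_{s,y_s}-u_{s,v}=\langle W^k,\psi_{s,v}\rangle+o(1)$.*

*(ii) At regular steps, $w_s\ge\delta e^{-2A}$ for all $s$, and $G:=\sum_s\sum_{v\ne y_s}w_s\pi_{s,v}\psi_{s,v}=o(1)$.*

*(iii) For $k\le n$, $\ \zeta_i^k=\zeta_i^0+\sum_{j<k}t_j(\ell_i^j-\bar\ell^j)+o(1)$.*

*(iv) $S\le cT$. If $\|\omega^n\|_\infty\le A$, then $S\ge c(T-1)/(Ne^A)$.*

*Proof.* Suppose the steps before $k\le n$ are admissible. Lemma 1 gives $F_k\le F_0$ and
$$
\sum_{j<k}\big(\eta\|\nabla_WF_j\|^2+\kappa^3\eta\|\nabla_KF_j\|^2\big)\le2F_0. \tag{7}
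$$
By Cauchy–Schwarz, $\|W^k-W^0\|\le\sqrt{2F_0T/\kappa}$ and $\|K^k-K^0\|\le\kappa\sqrt{2F_0T}$. Thus $\kappa^3(1+\|W^k\|)^2\le1$, so step $k$ is admissible. Also $B\|W^k\|\|K^k-K^0\|=o(1)$, which proves (i).

For (ii), use $p_i\ge e^{-2A}/N$. The matrix $G$ is $-\nabla_WF_k$ with each factor $h_s(K^k)^\top$ replaced by $h_s(K^0)^\top$, and this replacement changes it by $o(1)$.

By (7), the number $n_{\rm irr}$ of irregular steps satisfies $\alpha n_{\rm irr}\le2F_0\sqrt\kappa$. Part (iv) follows, since $N\le\sum_ie^{\omega_i^k}\le Ne^A$ for $k<n$.

For (iii), write $\zeta_i^{j+1}=\zeta_i^je^d$ with $d=\alpha cp_i^j(\ell_i^j-\bar\ell^j)$, so $|d|\le\alpha F_0\le1$. At a regular step, $\zeta_i^jd=t_j(\ell_i^j-\bar\ell^j)$. The linear terms of the irregular steps total at most $e^AF_0\alpha n_{\rm irr}$. All the remainders total at most $ne^A(\alpha F_0)^2\le\alpha Te^AF_0^2$. Both totals are $o(1)$. ∎

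### B.3 Proof of Theorem 2

Suppose that $F_k>\delta$ for all $k<n$. We derive a contradiction for suitable $A$ and $T$. Steps 1–3 concern a regular iteration, and the constants $\ell_0,S_0,C_1,C_2$ do not depend on $A$, $T$ or $\kappa$.

**Step 1: The sample $i_*$ is fitted.** Every term of $\langle G,U\rangle=o(1)$ is nonnegative. By Lemma 4(ii), $\rho_s=o(1)$ at the positions of $i_*$. Hence $\ell_{i_*}=o(1)$.

**Step 2: The weighted training loss is not small.** Either $c\bar\ell\ge\delta/2$ or $\mathcal L_{\rm val}\ge\delta/2$. In the second case, some validation position has $\rho_s\ge\delta/4$ and $w_s\ge\delta$. Pairing $G$ with $U_{\rm val}$ then gives
$$
\delta^2/4\le\sqrt2B\|U_{\rm val}\|\,c\bar\ell+o(1).
$$
In both cases, $\bar\ell\ge\ell_0$ for a constant $\ell_0>0$.

**Step 3: All losses are $O(A)$.** Put $M=2A+1+\log(3(1+c)V^2BC_0/\delta)$, and take $E$ from Lemma 3. Suppose some $g_s>C_0M+1+\log V$. The most probable token $v$ at $s$ then has $\pi_{s,v}\ge1/V$ and $u_{s,v}-u_{s,y_s}>C_0M+1$. By Lemma 4(i), $\langle W,\psi_{s,v}\rangle\le-C_0M$. So this pair contributes at least $\delta e^{-2A}/V$ to $\langle G,E\rangle$.

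A pair can contribute negatively only if its inner product with $W$ exceeds $M$, in which case its probability is at most $e^{1-M}$. Therefore
$$
\langle G,E\rangle\ge\frac{\delta e^{-2A}}V-\sqrt2(1+c)VBC_0e^{1-M}\ge\frac{\delta e^{-2A}}{2V}.
$$
This contradicts $G=o(1)$. Thus $\ell_i\le C_1A$ for every $i$.

**Step 4: Choice of $A$ and $T$.** By Lemma 4(iii), the bound $S\le cT$, and Steps 1 and 2,
$$
0<\zeta_{i_*}^n\le\zeta_{i_*}^0-\ell_0S+o(1).
$$
Hence $S\le S_0:=(\zeta_{i_*}^0+1)/\ell_0$. Lemma 4(iii) and Step 3 now give $\zeta_i^n\le C_2A$ for all $i$, with $C_2\ge1$. The coordinates of $\omega^n$ sum to zero, so $\|\omega^n\|_\infty\le N\log(C_2A)$.

Choose $A$ with $N\log(C_2A)\le A$, and then $T=2+Ne^AS_0/c$. Lemma 4(iv) gives $S>S_0$, a contradiction. So $F_{k_0}\le\delta$ for some $k_0<n$.

**Step 5: After the burn-in.** By Lemma 4(i) and $\|\omega^{k_0}\|_\infty\le A$,
$$
R^2\le\Gamma_*^{O(1)}/\kappa. \tag{8}
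$$
Thus $\kappa^3(1+R)^2\le1$. Since $\delta\le e^{-2}$, the steps (3) satisfy Theorem 1(c). Both rates follow from Theorem 1.

Finally, if $F_k\le\Delta_i/2$, then $\ell_i\ge\Delta_i-\mathcal L_{\rm val}\ge\Delta_i/2$. The bound on $p_i^k$ follows from $cp_i\ell_i\le F_k$. ∎

### B.4 Proof of Theorem 3

**Step 1: Predictions at regular steps.** For each distinct prefix $X$, let $M_X$ be the total weight of its positions. Let $q_X$ be the weighted distribution of their targets, and let $\pi_X$ be the model's prediction. Then
$$
G=\sum_XM_X(q_X-\pi_X)\,h_X(K^0)^\top,\qquad M_X\ge\delta e^{-2A}.
$$
Pairing $G=o(1)$ with $U$ shows that every token not observed after $X$ has probability $o(1)$. Hence $\pi_X=q_X+o(1)$ at uncontested prefixes. After removing those terms from $G$, part 2 of Assumption 2 gives the same conclusion at contested prefixes. Since $q_X(y_s)\ge\delta e^{-2A}/(1+c)$, each position with prefix $X$ has
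$$
g_s=-\log q_X(y_s)+o(1).
$$

At a contested prefix, the validation target has $q_X$-mass at least $\delta/(1+c)$. Consequently,
$$
\ell_i=o(1)\quad(i\in\mathcal U),\qquad \ell_-\le\ell_j\le\Lambda\quad(j\notin\mathcal U), \tag{9}
$$
where $\ell_-=\delta/(2D(1+c))$ and $\Lambda=2A+1+\log((1+c)/\delta)$.

Put $P=\sum_{j\notin\mathcal U}p_j$. Up to $o(1)$, a contested prefix with validation weight $w$ and training weight $w'$ contributes $w\log(1+w'/w)\le w'$ to $\mathcal L_{\rm val}$. These training weights total at most $cP$, so
$$
F\le c(1+\Lambda)P+o(1). \tag{10}
$$

**Step 2: The selector.** Let $L_k=\sum_{m<k}t_m\bar\ell^m$. By Lemma 4(iii) and (9),
$$
\zeta_i^k=1-L_k+o(1)\qquad(i\in\mathcal U,\ k\le n). \tag{11}
$$
In particular, $L_k\le1+o(1)$. Put $\vartheta=c\ell_-/\max\{1,F_0\}<1$. Since $\bar\ell\le F_0/c$, each $j\notin\mathcal U$ has $\ell_j\ge\vartheta\bar\ell$ at regular steps. Thus
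$$
\zeta_j^k\ge1-(1-\vartheta)L_k-o(1)\ge\vartheta/2\qquad(j\notin\mathcal U,\ k\le n). \tag{12}
$$

Let $\epsilon_1=\epsilon/(4(1+c)(1+\Lambda))$, and suppose a regular step has $P\le\epsilon_1$. Then (10) gives $F\le\epsilon$. By (11) and $\zeta_i\ge e^{-A}$, the weights within $\mathcal U$ have ratios $1+o(1)$. Hence
$$
\|p-\mathrm{Unif}(\mathcal U)\|_1\le2P+o(1)\le\epsilon .
$$

**Step 3: Such a step exists.** Suppose instead that $P>\epsilon_1$ at every regular step. Then $\bar\ell\ge\epsilon_1\ell_-$ at those steps, so $L_n\le2$ gives $S\le2/(\epsilon_1\ell_-)$. By Lemma 4(iii), every $\zeta_i^n\le2+\Lambda S$.

For $i\in\mathcal U$ at a regular step, (12) gives
$$
\epsilon_1<P\le\sum_{j\notin\mathcal U}\frac{p_j}{p_i}\le\frac{2N\zeta_i}{\vartheta}.
$$
By Lemma 4(iii), $\zeta_i$ changes by $o(1)$ between the last regular step (or step $0$, if there is none) and step $n$. Together with (12), this shows that every coordinate satisfies
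$$
\frac{\epsilon_1\vartheta}{4N}\le\zeta_i^n\le2+\frac{2\Lambda}{\epsilon_1\ell_-}.
$$
Therefore $e^{\|\omega^n\|_\infty}\le\Gamma^{O(1)}A^2$, with an exponent independent of $A$ and $T$.

Choose $A=C'\log\Gamma$, with the absolute constant $C'$ so large that this bound is at most $e^A$. Choose $T=2+2Ne^A/(c\epsilon_1\ell_-)$. Lemma 4(iv) then contradicts $S\le2/(\epsilon_1\ell_-)$.

With these choices, $\Gamma_*\le\Gamma^{O(1)}$ and $k_0<n\le T/(\kappa\eta)$. This proves the first assertion.

**Step 4: Consequences.** Letting $\epsilon\to0$ shows that $\Delta_i=0$ for $i\in\mathcal U$. A sample outside $\mathcal U$ shares a prefix with a validation position that has a different target. The two token losses sum to at least $2\log2$, so the sample is useless.

For the last assertion, (8) holds at the first iterate with $F_k\le\delta$. Theorem 1(b) then gives the stated complexity. ∎

## C Lower bounds and comparison

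### C.1 Proof of Proposition 1

Suppose $F_k\le L/k$ for all large $k$. Since $\|\pi_s-e_{y_s}\|\le\sqrt2g_s$, we have $\|\nabla_WF\|\le\sqrt2BF$. Hence $\|W^k\|\le\sqrt2B\eta L\log k+O(1)$. By (5), $F_k=\Omega(k^{-2B^2\eta L})$, which forces $2B^2\eta L\ge1$. ∎

### C.2 Proof of Proposition 2

**Step 1: The data.** Take $a=V=8$, $N=D=1$ and $N'=2$. The training prefix consists of seven copies of $e_4$, with any target. The validation prefixes $X^+$ and $X^-$ have targets $1$ and $2$. Their columns are $e_1+t_je_2\pm b_je_3$, where $(t_j,b_j)$ runs through
$$
(1,2),\ (-1,2),\ (0,-1),\ (0,-1),\ (0,-1),\ (0,-1),\ (0,0).
$$
Write $W_j$ for the columns of $W$. The training loss depends only on $W_4$. The validation loss $f$ depends only on $W_1,W_2,W_3$ and $\xi=(K_{21},K_{31})$. These variables therefore follow gradient descent on $f$, whatever $\gamma$ is.

Put $\bar h=(h^++h^-)/2$ and $d=(h^+-h^-)/2$. Their first coordinates are exactly $1$ and $0$, and they vanish beyond the third coordinate. Taylor expansion gives
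$$
\bar h=e_1+O(\|\xi\|),\qquad d=\tfrac47\xi_1\xi_2\,e_2+\big(\tfrac27\xi_1^2+\tfrac67\xi_2^2\big)e_3+O(\|\xi\|^3).
$$
So $h^+,h^-,e_4$ are linearly independent for small $\xi\ne0$.

**Step 2: Local estimates.** Let $\Omega(r)$ be the set where $\|\xi\|$, $\|W_2\|$ and $\|W_3-(e_2-e_1)\|$ are at most $r$. The column $W_1$ is unrestricted, and all estimates below are uniform in it. Fix a small absolute $r$, so that $\langle e_2-e_1,Wd\rangle\ge\frac12\|\xi\|^2$ on $\Omega(r)$. Convexity of log-sum-exp gives
$$
f\ge\log2+\tfrac12\langle e_2-e_1,Wd\rangle\ge\log2+\tfrac14\|\xi\|^2. \tag{13}
$$

View $f$ as a function of $W\bar h$ and $Wd$. Its two partial gradients are
$$
J_1=\nabla_{W_1}f,\qquad J_2=\tfrac12(e_2-e_1)+\tfrac12(\pi^+-\pi^-)=\tfrac12(e_2-e_1)+O(\|\xi\|^2).
$$
The derivative of $d$ in the direction $\xi$ is $2d+O(\|\xi\|^3)$. After shrinking $r$ if necessary,
$$
\langle\nabla_\xi f,\xi\rangle\ge\tfrac14\|\xi\|^2-O(\|J_1\|\|\xi\|).
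$$
Hence $\|\xi\|=O(\|\nabla f\|)$, and for $j=2,3$,
$$
\nabla_{W_j}f=\bar h_jJ_1+d_jJ_2=O(\|\nabla f\|^2). \tag{14}
$$

**Step 3: Trapping.** The gradient and Hessian of $f$ are bounded on $\Omega(r)$. For small $\eta_0$, a step from $\Omega(r/2)$ therefore stays in $\Omega(r)$ and decreases $f$ by at least $\frac12\nu\eta_k\|\nabla f\|^2$.

Start in the interior of $\Omega(r/4)$, with $\xi\ne0$ and $f<\log2+\varepsilon$. This set is open. It is nonempty, as we may take $\xi$ small and $W_1$ a large multiple of $e_1+e_2$.

Suppose iterates $0,\dots,k$ lie in $\Omega(r/2)$. By (13), $\|\xi^{k+1}\|\le2\sqrt\varepsilon$ and $\sum_{j\le k}\eta_j\|\nabla f_j\|^2\le2\varepsilon/\nu$. By (14), $W_2$ and $W_3$ have moved by $O(\varepsilon/\nu)$ in total. For small $\varepsilon$, iterate $k+1$ thus lies in $\Omega(r/2)$. So (13) holds at every iteration. ∎

For $\gamma=1$, this example has $\delta=1/(2e^2)$. A suitable $W_4$ makes $F_0$ arbitrarily close to $\log2<11\delta$, which proves the claim about the threshold in Section 4.

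### C.3 The burn-in condition of [1]

Let $B_X=\max_s\|X_s\|_{\rm op}$, $R_0=\|W^{k_0}\|_{\rm op}$ and $l=F_{k_0}/(1+c)$. Let $\sqrt{1+c}\,\sigma_0$ be the least singular value of the matrix with columns $\sqrt{w_s}\,h_s$. The complete version of Theorem 2 in the appendix of [1] assumes
$$
\frac{8Vl\,e^{\sqrt2B_XR_0}}{\sigma_0^2}\le\max_{0<S\le S_H}Se^{-2B_X^2S}
$$
for a certain $S_H>0$. The right side is at most $1/(2eB_X^2)$.

Since $\|h_s\|\le B_X$, we have $\sigma_0\le B_X$, and the argument for (5) gives $l\ge(\log2)e^{-\sqrt2B_XR_0}$. The left side is thus at least $8V\log2/B_X^2$, so the inequality never holds. Theorem 1 replaces it by $F_{k_0}\le\delta$, and Theorems 2 and 3 show that this condition is reached.
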